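\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\fimp}{f^{\mathrm{imp}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Complexity guarantees for an implicit zeroth-order method\\ for stochastic MPECs: a proof without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic mathematical program with equilibrium constraints (SMPEC) whose lower level is strongly monotone reduces to the minimization of an implicit function. For convex implicit functions, Cui, Shanbhag, and Yousefian proved rate, complexity, and almost sure convergence statements for an inexact zeroth-order method. We give a short, self-contained proof of their theorem. Each random direction is paired with its mirror image, and convexity is applied to three collinear points. This replaces the smoothed objective and Stokes' theorem.
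{\bf (I) Single-stage SMPECs.} All four parts of the theorem follow, for the same algorithm and the whole range of parameters.
{\bf (II) Two-stage SMPECs.} The same proof applies, as it does to the exact variants of both methods.
Like the original proof, ours needs convexity on the neighborhood of the feasible set where the method evaluates the objective. An example shows that the theorem is false with convexity on the feasible set alone.
\end{abstract}

\section{Introduction}
This paper concerns programs in which an upper-level decision $x\in\X\subseteq\R^n$ determines a lower-level response $y(x)\in\Y\subseteq\R^m$ through the variational inequality
\begin{equation}\label{vi}\tag{VI}
(y-y(x))^TF(x,y(x))\ge 0\qquad\text{for all }y\in\Y .
\end{equation}
The response exists and is unique when $\Y$ is nonempty, closed, and convex and $F(x,\cdot)$ is Lipschitz and strongly monotone. In general it is nonsmooth in $x$ and can only be computed approximately.

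\subsection{Problems of interest}
\noindent (i) {\bf Single-stage SMPECs.} Here $F(x,y)=\E[G(x,y,\omega)]$, and the problem is
\begin{equation}\label{p1}\tag{SMPEC$^{\rm 1s}$}
\min_{x\in\X}\ \fimp(x)\triangleq\E[\tilde f(x,y(x),\omega)].
\end{equation}
\noindent (ii) {\bf Two-stage SMPECs.} Here $y(x,\omega)$ solves \eqref{vi} with the map $G(x,\cdot,\omega)$, and the problem is
\begin{equation}\label{p2}\tag{SMPEC$^{\rm 2s}$}
\min_{x\in\X}\ \fimp(x)\triangleq\E[\tilde f(x,y(x,\omega),\omega)].
\end{equation}
Cui, Shanbhag, and Yousefian~\cite{csy} solve both by projected steps along random finite differences. Our subject is their main result, Theorem~1 of~\cite{csy}, on the inexact method for convex \eqref{p1}.

\subsection{Earlier proofs and contributions}
The existing analysis has two layers.

\smallskip
\noindent (a) {\em Smoothing.} One averages the objective over a ball and uses Stokes' theorem to identify the mean of the finite-difference estimator with the gradient of this average~\cite{ny,fkm}. One then shows that the average is convex and compares it with the objective from both sides. This is the route of~\cite{csy}. It is also the route of the shortest related analyses that we know: Shamir's~\cite{shamir} for exact function values, which quotes the gradient identity from~\cite{fkm}, and that of Dvinskikh et al.~\cite{dttg} for inexact values. Later work on SMPECs and inexact oracles keeps the smoothed function~\cite{esy,pk}. For a nonsmooth objective the identity takes some care; Akhavan et al.~\cite{acpt} derive its $\ell_1$ analogue from Rademacher's theorem and a Stokes formula for Lipschitz functions.

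\smallskip
\noindent (b) {\em Stochastic approximation.} The method is then treated as a biased stochastic gradient method for a changing smoothed objective. In~\cite{csy} this uses separate lemmas for the exact and inexact estimators, and a lower-level recursion that is unrolled into a convolution of two geometric sequences with distinct ratios.

\medskip
\noindent {\bf Contributions.} We remove the first layer and shorten the second.

\smallskip
\noindent {\bf (1) A three-point argument.} Lemma~\ref{lem:three} shows directly that the mean of the estimator is an approximate subgradient of the objective itself. The proof compares two adjacent secant slopes. It involves no auxiliary function and no derivative.

\smallskip
\noindent {\bf (2) Single-stage SMPECs.} Theorem~\ref{thm:main} contains all of~\cite[Thm.~1]{csy}; see Remarks~\ref{rem:domain} and~\ref{rem:compare}. The lower-level bound is a one-line induction, and the other three parts come from a single inequality. As a by-product, a suitable initial stepsize lowers the iteration bound from order $n^4\epsilon^{-2}$ to order $n^2\epsilon^{-2}$.

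\smallskip
\noindent {\bf (3) Exact and two-stage schemes.} Corollaries~\ref{cor:exact} and~\ref{cor:two} recover the corresponding convex results of~\cite{csy}, including its Theorem~3.

\smallskip
We have not seen the proof of Lemma~\ref{lem:three} elsewhere. Pairing the ends of parallel chords is familiar from the calculus proof of the divergence theorem, but here nothing is integrated along the chord. The other techniques are standard, and their overall order is that of~\cite{csy}. The distance recursion and its summation are as in~\cite{zink,njls}, and the averaging weights are those of~\cite{yns}. Almost sure convergence uses the supermartingale of Robbins and Siegmund~\cite{rs} with a countable dense set of solutions, as in Combettes and Pesquet~\cite[Prop.~2.3]{cp}. These steps are written out below. Beyond elementary facts, the only result we quote is that a nonnegative supermartingale converges almost surely to a finite limit.

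\medskip
\noindent {\bf Notation.} Norms are Euclidean, $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere of $\R^n$, and $\X_\eta\triangleq\X+\eta\mathbb B$. Projection onto $\X$ is written $\Pi_\X$. The optimal value and solution set are $f^*$ and $\X^*$, and $D_\X\triangleq\frac12\sup_{x\in\X}\dist^2(x,\X^*)$.

\section{Preliminaries}
We list the hypotheses in Section~\ref{sec:def} and prove the key inequality in Section~\ref{sec:three}.

\subsection{Problem definition}\label{sec:def}
Fix $\eta_0>0$. The method evaluates the problem only at points of $\X_{\eta_0}$.

\begin{assumption}[{\bf Problem data}]\label{as:data}
The sets $\X$ and $\Y$ are nonempty, compact, and convex.

\noindent (i) For every $\omega$, the function $\tilde f(\cdot,y(\cdot),\omega)$ is $L_0(\omega)$-Lipschitz on $\X_{\eta_0}$, and $\tilde f(x,\cdot,\omega)$ is $\tilde L_0(\omega)$-Lipschitz for each $x\in\X_{\eta_0}$. The constants $L_0^2\triangleq\E[L_0(\omega)^2]$ and $\tilde L_0^2\triangleq\E[\tilde L_0(\omega)^2]$ are finite.

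\noindent (ii) For each $x\in\X_{\eta_0}$, the map $F(x,\cdot)$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz on $\Y$.
\end{assumption}

\begin{assumption}[{\bf Convexity}]\label{as:convex}
The function $\fimp$ is finite and convex on $\X_{\eta_0}$.
\end{assumption}

\begin{assumption}[{\bf Lower-level noise}]\label{as:noise}
For all $x\in\X_{\eta_0}$ and $y\in\Y$,
\[
\E[G(x,y,\omega)]=F(x,y),\qquad \E\|G(x,y,\omega)-F(x,y)\|^2\le\nu_y^2\|y\|^2+\nu_G^2 .
\]
\end{assumption}

In particular, $\fimp$ is $L_0$-Lipschitz, and $\X^*$ is nonempty, compact, and convex.

\begin{remark}[{\bf Domain of the hypotheses}]\label{rem:domain}
In~\cite{csy}, convexity and the lower-level conditions are written for $x\in\X$ but are used on $\X_{\eta_0}$. The lower level is solved at points outside $\X$, and the convexity of the smoothed function is deduced from that of $\fimp$ around $\X$. We have stated the hypotheses as they are used; convexity on the enlarged set is also the convention of~\cite{gasnikov}. The Appendix shows that parts (b) and (d) of the theorem are false if $\fimp$ is convex only on $\X$.
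\end{remark}

\subsection{A property of spherical differences}\label{sec:three}

\begin{lemma}[{\bf Three collinear points}]\label{lem:three}
Let $h$ be convex and $L$-Lipschitz on $\X_\eta$, and let $v$ be uniform on $\eta\mathbb S$. Fix $x,z\in\X$ and put $g(v)\triangleq\frac{n}{\eta^2}\,(h(x+v)-h(x))\,v$. Then
\[
\E[g(v)]^T(x-z)\ \ge\ h(x)-h(z)-2L\eta .
\]
\end{lemma}

\begin{proof}
The case $x=z$ is trivial, so write $x-z=\lambda e$ with $\lambda>0$ and $\|e\|=1$. Let $s\triangleq e^Tv$, and let $v'\triangleq v-2se$ be the mirror image of $v$ in the hyperplane $e^\perp$.

Suppose $s>0$. The points $z+v'$, $x+v'$, $x+v$ of $\X_\eta$ lie on a line in this order, with gaps $\lambda$ and $2s$. The secant slopes of a convex function are nondecreasing, so
\[
\frac{h(x+v)-h(x+v')}{2s}\ \ge\ \frac{h(x+v')-h(z+v')}{\lambda}\ \ge\ \frac{h(x)-h(z)-2L\eta}{\lambda}.
\]
Since $v^T(x-z)=\lambda s=-(v')^T(x-z)$, multiplication by $n\lambda s^2/\eta^2$ gives
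\[
\tfrac12\,\big(g(v)+g(v')\big)^T(x-z)\ \ge\ \frac{ns^2}{\eta^2}\,\big(h(x)-h(z)-2L\eta\big).
\]
This inequality is symmetric in $v$ and $v'$, and it reads $0\ge0$ when $s=0$. It therefore holds for every $v\in\eta\mathbb S$. Take expectations, noting that $v'$ has the same law as $v$ and that $\E[s^2]=\eta^2/n$.
\end{proof}

\section{Zeroth-order methods for single-stage SMPECs}
Section~\ref{sec:scheme} recalls the method of~\cite{csy}, and Section~\ref{sec:convex} analyzes it.

\subsection{The implicit zeroth-order scheme}\label{sec:scheme}
All random draws below are independent.

\begin{algo}[{\bf Upper level}]\label{alg:up}
Start at $x_0\in\X$. For $k=0,1,\dots$, draw a copy $\omega_k$ of $\omega$ and a uniform $v_k\in\eta_k\mathbb S$. Run Algorithm~\ref{alg:low} at $x_k$ and at $x_k+v_k$, with outputs $\hat y_k$ and $\hat y_k^+$. Set
\[
\hat g_k:=\frac{n}{\eta_k^2}\Big(\tilde f(x_k+v_k,\hat y_k^+,\omega_k)-\tilde f(x_k,\hat y_k,\omega_k)\Big)v_k,
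\qquad x_{k+1}:=\Pi_\X[x_k-\gamma_k\hat g_k].
\]
After $K$ iterations, the output is $\bar x_K:=\sum_{k=0}^K\gamma_k^rx_k\big/\sum_{k=0}^K\gamma_k^r$.
\end{algo}

\begin{algo}[{\bf Lower level at $\hat x$, in iteration $k$}]\label{alg:low}
Start at any $y_0\in\Y$. For $t=0,\dots,t_k-1$, draw $M_t$ copies $\omega_{\ell,t}$ of $\omega$ and set
\[
y_{t+1}:=\Pi_\Y\Big[y_t-\frac{\alpha}{M_t}\sum_{\ell=1}^{M_t}G(\hat x,y_t,\omega_{\ell,t})\Big].
\]
Return $y_{t_k}$.
\end{algo}

\begin{definition}[{\bf Parameters and constants}]\label{def:par}
Let $\gamma_0,a,b,M_0>0$, $r\in[0,1)$, $\rho\in(0,1)$, and $0<\alpha\le\mu_F/(2L_F^2)$. Put $d\triangleq\max\{1-\mu_F\alpha,\rho\}<1$, take $\tau\ge-2(a+b)/\ln d$, and set
\[
\gamma_k:=\frac{\gamma_0}{(k+1)^a},\qquad \eta_k:=\frac{\eta_0}{(k+1)^b},\qquad
M_t:=\lceil M_0\rho^{-t}\rceil,\qquad t_k:=\lceil\tau\ln(k+1)\rceil .
\]
With $\sigma^2\triangleq\nu_y^2\max_{y\in\Y}\|y\|^2+\nu_G^2$, define
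\[
B\triangleq\max\Big\{(\diam\Y)^2,\frac{2\alpha\sigma^2}{\mu_FM_0}\Big\},\qquad
\kappa\triangleq\frac{2n\tilde L_0\sqrt B}{\eta_0},\qquad
\theta\triangleq\frac{\kappa\sqrt{2D_\X}}{\gamma_0}+\frac{(nL_0+\kappa)^2}{2}.
\]
\end{definition}

\subsection{Convex single-stage regimes}\label{sec:convex}
\subsubsection{The inexact scheme}
As in~\cite{csy}, complexity bounds display the dependence on $n$, $L_0$, $\tilde L_0$, and $\epsilon$, and treat the other quantities as constants. In these bounds we take $\epsilon\le\frac12$ and $L_0,\tilde L_0\ge1$; Lipschitz constants can always be enlarged.

\begin{theorem}[{\bf Rate, complexity, and almost sure convergence}]\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:noise} hold, and apply Algorithms~\ref{alg:up}--\ref{alg:low} to \eqref{p1} with the parameters of Definition~\ref{def:par}.

\smallskip
\noindent{\bf (a)} For every $\hat x\in\X_{\eta_0}$ and $k\ge0$, we have $\E\|y_{t_k}-y(\hat x)\|^2\le Bd^{t_k}$.

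\smallskip
\noindent{\bf (b)} If $a=\frac12$, $b\in[\frac12,1)$, and $0\le r<2(1-b)$, then for every $K\ge0$,
\begin{equation}\label{rate}
\E[\fimp(\bar x_K)]-f^*\le
\Big(\frac{D_\X}{\gamma_0}+\frac{(2-r)\theta\gamma_0}{1-r}\Big)\frac1{\sqrt{K+1}}
+\frac{(2-r)\eta_0L_0}{1-r/2-b}\,\frac1{(K+1)^b}.
\end{equation}

\noindent{\bf (c)} If $a=b=\frac12$, $r=0$, and $\gamma_0$ is of order $1/L_0$, then $\E[\fimp(\bar x_K)]-f^*\le\epsilon$ is reached with

\smallskip
(c-1) $\Oh(n^4L_0^2\tilde L_0^4\epsilon^{-2})$ projections onto $\X$;

(c-2) $\Oh(n^4L_0^2\tilde L_0^4\epsilon^{-2})$ upper-level samples;

(c-3) $\Oh\big(n^4L_0^2\tilde L_0^4\epsilon^{-2}\ln(n^2L_0\tilde L_0^2\epsilon^{-1})\big)$ projections onto $\Y$;

(c-4) $\Oh\big((n^4L_0^2\tilde L_0^4\epsilon^{-2})^{\bar\tau}\big)$ lower-level samples, for any $\bar\tau\ge1-\tau\ln\rho$.

\smallskip
\noindent{\bf (d)} If $a\in(\frac12,1]$ and $b>1-a$, then almost surely $x_k$ and $\bar x_k$ converge to a common point of $\X^*$.
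\end{theorem}

\begin{proof}
{\bf (a)} We may assume that $\Y$ is not a single point. Then $\mu_F\le L_F$, so $\mu_F\alpha\le\frac12\le d$. Let $e_t\triangleq\E\|y_t-y(\hat x)\|^2$. By \eqref{vi}, $y(\hat x)=\Pi_\Y[y(\hat x)-\alpha F(\hat x,y(\hat x))]$. Given $y_t$, the error of the batch average has mean zero and second moment at most $\sigma^2/M_t$. Since $\Pi_\Y$ is nonexpansive, expanding the square gives
\[
e_{t+1}\le(1-2\mu_F\alpha+\alpha^2L_F^2)\,e_t+\frac{\alpha^2\sigma^2}{M_t}
\le\Big(d-\frac{\mu_F\alpha}2\Big)e_t+\frac{\mu_F\alpha}2\,Bd^t .
\]
The second step uses $\alpha^2L_F^2\le\mu_F\alpha/2$ and $M_t\ge M_0d^{-t}$. As $e_0\le B$, induction yields $e_t\le Bd^t$.

\medskip
\noindent{\bf A one-step inequality.} Here $a,b>0$ are arbitrary. Let $\E_k$ denote expectation given the draws made before iteration $k$. Write $\|Z\|_{(k)}\triangleq(\E_k\|Z\|^2)^{1/2}$ and $\Delta_k\triangleq\fimp(x_k)-f^*\ge0$. Let $g_k$ be $\hat g_k$ with the exact responses $y(x_k)$ and $y(x_k+v_k)$ in place of $\hat y_k$ and $\hat y_k^+$. For any $z\in\X^*$ determined by the earlier draws, we claim that
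\begin{equation}\label{facts}
\E_k[g_k]^T(x_k-z)\ge\Delta_k-2L_0\eta_k,\qquad
\|g_k\|_{(k)}\le nL_0,\qquad
\|\hat g_k-g_k\|_{(k)}\le\frac{\kappa\gamma_k}{\gamma_0}.
\end{equation}
For the first bound, average over $\omega_k$ and apply Lemma~\ref{lem:three} to $h=\fimp$. The second follows from $\|g_k\|\le nL_0(\omega_k)$. For the third, note that
\begin{equation}\label{err}
\|\hat g_k-g_k\|\le\frac{n\tilde L_0(\omega_k)}{\eta_k}\Big(\|\hat y_k^+-y(x_k+v_k)\|+\|\hat y_k-y(x_k)\|\Big).
\end{equation}
The draw $\omega_k$ is independent of the past and of the two lower-level errors. By (a) and the choice of $\tau$, each error has conditional second moment at most $Bd^{t_k}\le B(k+1)^{-2(a+b)}$. Hence $\|\hat g_k-g_k\|_{(k)}\le\kappa(k+1)^{-a}$, which proves \eqref{facts}.

In particular, $\|\hat g_k\|_{(k)}\le nL_0+\kappa$. Expanding $\|x_{k+1}-z\|^2\le\|x_k-z-\gamma_k\hat g_k\|^2$ and using \eqref{facts} with the Cauchy--Schwarz inequality, we obtain
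\begin{equation}\label{step}
\tfrac12\E_k\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-\gamma_k\Delta_k+2L_0\gamma_k\eta_k
+\gamma_k^2\Big(\frac{\kappa\|x_k-z\|}{\gamma_0}+\frac{(nL_0+\kappa)^2}2\Big).
\end{equation}

\noindent{\bf (b)} Take $z=\Pi_{\X^*}[x_k]$ in \eqref{step} and put $u_k\triangleq\frac12\E[\dist^2(x_k,\X^*)]\in[0,D_\X]$. Then
\[
\E[\Delta_k]\le\frac{u_k-u_{k+1}}{\gamma_k}+\theta\gamma_k+2L_0\eta_k .
\]
By convexity, the left side of \eqref{rate} is at most the average of these bounds over $0\le k\le K$ with weights proportional to $\gamma_k^r$. Let $N\triangleq K+1$.

Since $\gamma_k^{r-1}$ increases, summation by parts gives $\sum_{k\le K}\gamma_k^{r-1}(u_k-u_{k+1})\le D_\X\gamma_K^{r-1}$. Also $\sum_{k\le K}\gamma_k^r\ge N\gamma_K^r$. So the first term has average at most $D_\X/(N\gamma_K)=D_\X/(\gamma_0\sqrt N)$.

The other two terms are multiples of $(k+1)^{-p}$, with $p=\frac12$ and $p=b$. The average of $(k+1)^{-p}$ is $T/S_N$, where $T\triangleq\sum_{j=1}^Nj^{-r/2-p}$ and $S_j\triangleq\sum_{i=1}^ji^{-r/2}\le j^{1-r/2}/(1-r/2)$. Summing by parts and using $j^{-p}-(j+1)^{-p}\le pj^{-p-1}$,
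\[
T=N^{-p}S_N+\sum_{j<N}\big(j^{-p}-(j+1)^{-p}\big)S_j\le N^{-p}S_N+\frac{p}{1-r/2}\,T .
\]
Both values of $p$ are less than $1-r/2$, so $T/S_N\le\frac{1-r/2}{1-r/2-p}N^{-p}$. Adding the three averages gives \eqref{rate}.

\medskip
\noindent{\bf (c)} Now the right side of \eqref{rate} equals $C/\sqrt{K+1}$, where
\begin{equation}\label{const}
C=\frac{D_\X}{\gamma_0}+2\kappa\sqrt{2D_\X}+\gamma_0(nL_0+\kappa)^2+4\eta_0L_0 .
\end{equation}
Since $nL_0+\kappa=\Oh(nL_0\tilde L_0)$, we have $C=\Oh(n^2L_0\tilde L_0^2)$. Taking $K=\lceil C^2/\epsilon^2\rceil$ proves (c-1) and (c-2). There are $2K$ lower-level calls, and every step index in them satisfies $t\le\tau\ln K$. Each call thus makes at most $1+\tau\ln K$ projections and draws at most
\[
\sum_{0\le t\le\tau\ln K}(M_0+1)\rho^{-t}\le\frac{M_0+1}{1-\rho}\,K^{-\tau\ln\rho}
\]
samples. This proves (c-3) and (c-4).

\medskip
\noindent{\bf (d)} Let $\beta_k$ be the sum of the last two terms of \eqref{step}, with $\|x_k-z\|$ replaced by $\diam\X$. The $\beta_k$ are deterministic, and they are summable because $a+b>1$ and $2a>1$. For fixed $z\in\X^*$, \eqref{step} shows that
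\[
\tfrac12\|x_k-z\|^2+\sum_{j<k}\gamma_j\Delta_j+\sum_{j\ge k}\beta_j
\]
is a nonnegative supermartingale. Almost surely, it has a finite limit for every $z$ in a fixed countable dense subset $\mathcal Z$ of $\X^*$. On this event $\sum_j\gamma_j\Delta_j<\infty$, and so $\|x_k-z\|$ converges for every $z\in\mathcal Z$.

As $\sum_j\gamma_j=\infty$, we have $\liminf_k\Delta_k=0$. By compactness and continuity, $(x_k)$ has a cluster point $x^*\in\X^*$. For $z\in\mathcal Z$, the limit of $\|x_k-z\|$ must then be $\|x^*-z\|$, whence $\limsup_k\|x_k-x^*\|\le2\|x^*-z\|$. Density gives $x_k\to x^*$. The weighted means $\bar x_k$ have the same limit because $\sum_k\gamma_k^r=\infty$.
\end{proof}

\begin{remark}[{\bf Comparison with the original statement}]\label{rem:compare}
(i) Part (a) of~\cite[Thm.~1]{csy} asserts that suitable constants $B$ and $d<1$ exist, and allows $B$ to depend on $\hat x$. Our choice is uniform in $\hat x$ and does not need the condition $M_0\ge2\nu_y^2/L_F^2$ imposed there.

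\noindent (ii) In terms of the constant $B$ from part (a), the bound in part (b) of~\cite[Thm.~1]{csy} is
\[
(2-r)\Big(\frac{D_\X}{\gamma_0}+\frac{2\theta_0\gamma_0}{1-r}\Big)\frac1{\sqrt{K+1}}
+\frac{(2-r)\eta_0L_0}{1-r/2-b}\,\frac1{(K+1)^b}
\]
for $K\ge2^{1/(1-r)}-1$, where $\theta_0=D_\X+(2+3\gamma_0^2)n^2\tilde L_0^2B/(\eta_0^2\gamma_0^2)+\frac32n^2L_0^2$. This bound, and with it the special case $r=0$, $b=1-\delta$, follows from \eqref{rate} because
\[
\theta_0-\theta=\Big(\sqrt{D_\X}-\frac{\kappa}{\sqrt2\,\gamma_0}\Big)^2+\Big(nL_0-\frac\kappa2\Big)^2\ge0 .
\]
\noindent (iii) With $\gamma_0=1/(nL_0+\kappa)$, formula \eqref{const} gives $C=\Oh(n(L_0+\tilde L_0))$. Then $\Oh(n^2(L_0+\tilde L_0)^2\epsilon^{-2})$ iterations suffice. Linear dependence on $n$ is known for methods that use central differences instead~\cite{shamir,dttg}.
\end{remark}

\subsubsection{The exact scheme}
The exact scheme uses $g_k$ in place of $\hat g_k$ and never calls Algorithm~\ref{alg:low}.

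\begin{corollary}[{\bf Exact lower-level solutions}]\label{cor:exact}
Under Assumptions~\ref{as:data}--\ref{as:convex}, the exact scheme satisfies Theorem~\ref{thm:main}(b) with $\theta=\frac12n^2L_0^2$, and it satisfies Theorem~\ref{thm:main}(d). If $a=b=\frac12$, $r=0$, $\gamma_0=\sqrt{D_\X}/(nL_0)$, and $\eta_0\le n\sqrt{D_\X}$, then any $K\ge36n^2L_0^2D_\X/\epsilon^2$ gives expected suboptimality at most $\epsilon$.
\end{corollary}

\begin{proof}
The bounds \eqref{facts} hold with $\kappa=0$, and the proofs of (b) and (d) are unchanged. For the stated parameters, \eqref{const} gives $C\le6nL_0\sqrt{D_\X}$.
\end{proof}

\section{Zeroth-order methods for two-stage SMPECs}
For \eqref{p2}, the method of~\cite{csy} replaces the update in Algorithm~\ref{alg:low} by
\[
y_{t+1}:=\Pi_\Y[y_t-\alpha G(\hat x,y_t,\omega_k)].
\]
The parameters are as before, except that $0<\alpha\le\mu_F/L_F^2$ and $d\triangleq1-\mu_F\alpha$, where we take $\mu_F\le L_F$. The condition on $\tau>0$ is again $d^\tau\le\exp(-2(a+b))$.

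\begin{corollary}[{\bf Inexact and exact two-stage schemes}]\label{cor:two}
Let Assumptions~\ref{as:data}--\ref{as:convex} hold with $y(\cdot,\omega)$ and $G(x,\cdot,\omega)$ in place of $y(\cdot)$ and $F(x,\cdot)$, with $\mu_F$ and $L_F$ independent of $\omega$. Put $B\triangleq(\diam\Y)^2$. Then $\|y_{t_k}-y(\hat x,\omega_k)\|^2\le Bd^{t_k}$, and parts (b), (c-1)--(c-3), and (d) of Theorem~\ref{thm:main} hold for \eqref{p2}. The exact scheme satisfies the conclusions of Corollary~\ref{cor:exact}.
\end{corollary}

\begin{proof}
For fixed $\omega_k$, each lower-level step multiplies the squared error by at most $1-2\mu_F\alpha+\alpha^2L_F^2\le d$. This gives the first claim. That bound holds for every $\omega_k$, so \eqref{err} yields the third inequality of \eqref{facts} without any appeal to independence. The first two inequalities and the rest of the proof are unchanged.
\end{proof}

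\section{Concluding remarks}
The convex guarantees above need only a lower bound on the mean of the estimator in the direction $x_k-z$, and one reflection supplies it. Lemma~\ref{lem:three} has the error $2L\eta$ where smoothing gives $L\eta$, but the summation in part (b) recovers this factor relative to~\cite{csy}. We have not treated the accelerated scheme or the nonconvex results of~\cite{csy}. The former uses the Lipschitz gradient of the smoothed function, and the latter are statements about that function.

\section{Appendix}
\noindent{\bf Convexity on $\X$ alone does not suffice.} This example supports Remark~\ref{rem:domain} and is not used in the proofs above. Take $n=1$, $\X=[0,1]$, $\Y=\{0\}$, $G(x,y,\omega)=y$, and
\[
\tilde f(x,y,\omega)=\min\{-x,\,23x\}.
\]
The implicit function is Lipschitz on $\R$ and linear on $\X$, and $\X^*=\{1\}$. Let $x_0=0$, $\eta_0=1$, $b=\frac12$, $r=0$, and $a\in\{\frac12,\frac23\}$. We show that for small $\gamma_0$ the iterates are likely to stay near $0$.

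We always have $\hat g_k\ge-1$. If $x_k\le\eta_k/2$ and $v_k=-\eta_k$, then $\hat g_k=23-24x_k/\eta_k\ge11$. Put $\zeta_k\triangleq x_k/\gamma_k$. From
\[
x_{k+1}\le\sum_{j\le k}\gamma_j\le\frac{\gamma_0(k+1)^{1-a}}{1-a}
\qquad\text{and}\qquad
\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\frac{a(k+1)^{a-1}}{\gamma_0}
\]
we get $\zeta_{k+1}\le x_{k+1}/\gamma_k+2$. Let $J$ be the first $k$ with $x_k>\eta_k/2$. On $\{J>k\}$, it follows that $\zeta_{k+1}\le\zeta_k+3$ if $v_k=\eta_k$, and $\zeta_{k+1}\le\max\{\zeta_k-9,2\}$ if $v_k=-\eta_k$. On that event $V_k\triangleq(3/2)^{\zeta_k/3}$ therefore satisfies
\[
\E_k[V_{k+1}]\le\tfrac12\big(\tfrac32+\tfrac8{27}\big)V_k+1\le0.9\,V_k+1 .
\]
Since $V_0=1$, induction gives $\E[V_k\mathbf 1_{\{J\ge k\}}]\le10$. By Markov's inequality,
\[
\mathbb P(J=k)\le10\,(2/3)^{(k+1)^{a-1/2}/(6\gamma_0)} .
\]

For $a=\frac23$, these bounds sum to less than $1$ when $\gamma_0$ is small. Then $J=\infty$ with positive probability, in which case $\bar x_k\to0\notin\X^*$. So (d) fails.

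For $a=\frac12$, take $K=\lceil\gamma_0^{-3}\rceil$ and let $\gamma_0\to0$. Then $\mathbb P(J\le K)\to0$, and $\fimp(\bar x_K)-f^*\ge\frac12$ on $\{J>K\}$. But \eqref{rate} and the bound in Remark~\ref{rem:compare}(ii) are both $\Oh(\sqrt{\gamma_0})$. So (b) fails as well.

\end{document}
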